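# Lifelong Learning with Arbitrary Experts: Minimax Regret from Stochastic to Adversarial

Claude

*Autonomous unpublished manuscript*

## Abstract

In lifelong learning with expert advice, a learner faces a sequence of tasks and competes with one shared representation combined with the best predictor for each task. We determine the minimax regret of this problem up to a universal constant factor, for all sets of representations and predictors and every class of bounded losses closed under negation. The result holds for every number $M$ of stationary pieces in the data, so it covers the stochastic setting, the adversarial setting and everything between them. The answer is a Rademacher complexity with $M$ rounds of adaptivity. One algorithm attains it for all $M$ without being told where tasks or distributions change, while the lower bound holds even for a learner who is told the current distribution. For binary classification over $T$ steps, we evaluate the regret as $\Theta(\sqrt{T\min\{T,D\}})$ for a combinatorial dimension $D$ that extends both the VC and the Littlestone dimension. This rate persists when the tasks are fixed in advance and one representation is optimal in all of them.

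**Keywords:** Lifelong Learning; Minimax Regret; Best of Both Worlds

## 1. Introduction

In prediction with expert advice, a learner repeatedly chooses among experts, sees all their losses, and is compared with the best expert in hindsight. With $N$ unrelated experts, the worst-case regret over $T$ steps has order $\sqrt{T\log N}$ whether the losses are i.i.d. or adversarial. For large structured classes the two settings separate. The first is governed by Rademacher complexity and the second by its sequential version. Thresholds on a line, for example, have regret of order $\sqrt T$ in the first and $T$ in the second.

Lifelong learning falls between these two theories. Each of $K$ tasks may be i.i.d., but the distribution changes from task to task. Wu, Hong and Lu (2021) found that this matters. When experts can branch, a single stochastic task stays easy, while a sequence of stochastic tasks can become almost as hard as an adversarial one. Their motivation was to handle infinite classes, for which they gave upper bounds through covering numbers.

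This raises three questions about any given class. How hard are $K$ stochastic tasks? How much does a shared representation save? Can one algorithm be optimal in both worlds? We answer all three up to constant factors.

### 1.1. Related Works

#### 1.1.1. Lifelong Learning and Branching Experts

Baxter (2000) and Maurer et al. (2016) quantify the benefit of a shared representation in batch learning. Alquier et al. (2017) study tasks and samples that both arrive online. We use the regret notion of Wu, Wang and Lu (2019), whose bound for finite classes is $\mathcal O(\sqrt{T\log|G|+TK\log|H|})$.

Wu, Hong and Lu (2021) combine this model with the branching experts of Gofer et al. (2013). Their lower bounds hold for specially constructed classes, so they do not determine the regret of a given class.

#### 1.1.2. Between Stochastic and Adversarial Data

Rakhlin et al. (2015) characterize adversarial regret by sequential Rademacher complexity. For a binary class of VC dimension $d$ and instances drawn from at most $M$ distributions, Wu, Grama and Szpankowski (2023) prove regret $\mathcal O(\sqrt{MdT\log T})$ in a range of parameters. Blanchard (2025) proves $\tilde{\mathcal O}(\sqrt{dT/\sigma})$ for $\sigma$-smooth instances with an unknown base measure.

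Both of these works allow adversarial labels and recurring distributions, and in that respect their models are broader than ours. Their bounds are nearly tight for the worst class of VC dimension $d$. For a particular class in our model, they can be too large by a polynomial factor (Section 5).

#### 1.1.3. Dimensions and Techniques

Shattering in batches is not a new idea. It appears in the op-rank of Guingona and Hill (2015), for which Chase and Freitag (2018) prove a Sauer–Shelah lemma. Aberlé et al. (2026) introduce an epoch dimension for examples labeled by a fixed concept, whose distribution changes a bounded number of times. Our dimension is a lifelong notion of the same kind. For a single task, our bound on Rademacher complexity reduces at its two ends to the classical VC bound (Haussler, 1995) and the theorem of Alon et al. (2021). We borrow random subsampling from those two works, and one-inclusion graphs from Haussler et al. (1994).

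Our potential is a supremum over future play, as in the relaxations of Rakhlin et al. (2012) and the regularizer of Srebro et al. (2011). Restarting when a test fails is common in non-stationary learning (Wei and Luo, 2021). The concentration step in Appendix A.1 is in the spirit of Rakhlin and Sridharan (2017).

### 1.2. Roadmap

Section 2 defines the model and the complexity measure. Section 3 gives an algorithm for a known number of stationary pieces, and Section 4 removes the need to know this number. Section 5 evaluates the complexity for classification. Section 6 gives matching lower bounds. All proofs are in the appendices.

### 1.3. Contribution

Our main result is the constant-factor characterization in Theorems 3 and 6. It shows that being told the task boundaries, the change points and even the distributions improves the minimax regret by at most a constant factor. Our second result, Theorems 4 and 7, makes the characterization combinatorial for classification, with no logarithmic loss.

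The results are information-theoretic. The algorithms are not efficient in general, the constants are not optimized, and we do not study gap-dependent rates. The lower bound for general losses lets each distribution depend on past data. The lower bound for classification does not need this.

## 2. Preliminaries

Let $G$ and $H$ be nonempty sets of representations and predictors, possibly infinite. An expert is a pair $(g,h)$. The learner knows a nonempty class $\mathcal L$ of loss functions $G\times H\to[-1,1]$. We call $\mathcal L$ *symmetric* if $\mathcal L=-\mathcal L$. Examples are binary classification, absolute loss with real-valued predictions and binary labels (after centering), and linear losses from a symmetric set.

We write $\langle p,z\rangle=\sum_a p(a)z(a)$. To avoid measurability questions, all distributions are discrete. The parameters $K\le M\le T$ are powers of two; the upper bounds apply to other values by rounding up. Asymptotic notation in our results hides only universal constants.

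At step $t\in[T]$, the learner chooses a finitely supported distribution $p_t$ over experts, and the environment chooses a distribution $\nu_t$ on $\mathcal L$. A loss $\ell_t\sim\nu_t$ is then drawn and revealed, and the learner pays $\langle p_t,\ell_t\rangle$. The environment may use the past and its own randomness.

In a *$(K,M)$-environment*, the steps form at most $K$ consecutive tasks. The tasks split into at most $M$ intervals in total, called *pieces*, on each of which $\nu_t$ is constant. Thus $M=K$ is the stochastic setting and $M=T$ is the adversarial one. The regret is

$$\mathrm{Reg}=\sum_{t\le T}\langle p_t,\ell_t\rangle-\inf_{g\in G}\sum_k\inf_{h\in H}\sum_{t\in\text{task }k}\ell_t(g,h).$$

Our complexity measure is the value of the following *sign game*. Cut $[T]$ into $K$ equal blocks $I_1,\dots,I_K$, and also into $M$ equal *batches* of length $s=T/M$. Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. A strategy chooses each $\ell_t\in\mathcal L$ as a function of the signs in the batches before the one containing $t$. Define

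$$\mathfrak R(K,M,T)=\sup_{\text{strategies}}\ \mathbb E\Big[\sup_{g\in G}\sum_{k\le K}\sup_{h\in H}\sum_{t\in I_k}\sigma_t\ell_t(g,h)\Big].$$

Then $\mathfrak R(1,1,T)$ is the worst-case Rademacher complexity and $\mathfrak R(1,T,T)$ is the sequential one. We write $\mathfrak R$ when the parameters are clear.

Let $\rho$ be the supremum of $|\ell(a)-\ell(a')|$ over all $\ell\in\mathcal L$ and all experts $a,a'$. We assume $\rho>0$, since otherwise the regret is zero.

## 3. Learning with a known number of pieces

The learner is not told where tasks begin, so we compete with all possible boundaries. For a finite sequence $\mathbf z=(z_1,\dots,z_n)$ of bounded functions on $G\times H$, let

$$\mathrm{val}(\mathbf z)=\sup\sum_{i\le n}z_i(g,h_i),$$

where the supremum is over $g$ and over sequences $h_1,\dots,h_n$ with at most $K-1$ changes. The empty sequence has value $0$. The following lemma, proved in Appendix A.1, shows that free boundaries cost only a constant factor.

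**Lemma 1** *Every strategy in the sign game satisfies $\mathbb E\,\mathrm{val}(\sigma_1\ell_1,\dots,\sigma_T\ell_T)\le30\,\mathfrak R$.*

**The potential.** We replace the limit on the number of batches by a price per batch,

$$\lambda=64\cdot30\,\mathfrak R/M.$$

A *continuation* is a finite decision tree. At each node it either stops or plays a batch. To play a batch, it chooses $n\le s$ functions $\ell_1,\dots,\ell_n\in\mathcal L$, sees $n$ fresh signs, and appends the entries $64\sigma_1\ell_1,\dots,64\sigma_n\ell_n$. Let

$$\Phi(\mathbf z)=\sup_{\text{continuations}}\mathbb E\big[\mathrm{val}(\mathbf z,\text{appended entries})-\lambda\cdot(\text{number of batches})\big].$$

Fix a sequence $\mathbf x$ and append one variable entry $z$. A continuation, together with a comparator at each of its leaves, gives an affine function of $z$. Hence

$$\Phi(\mathbf x,z)=\sup_{(p,b)\in Q(\mathbf x)}\big(\langle p,z\rangle+b\big)$$

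for a set $Q(\mathbf x)$ of pairs in which $p$ is a finitely supported distribution over experts. A *leader at $z$* is a pair that attains this supremum up to an additive $\lambda$. To play a leader means to play its $p$.

**Algorithm 1.** The algorithm works with gains $r=-\ell$ and runs in phases. Let $\mathbf x$ be the sequence of all gains before the current phase. Index the steps of the phase by $1,2,\dots$, and let $S_j=r_1+\dots+r_j$.

1. At step $1$, play a leader at $0$. At step $j+1$, play a leader at $8\sqrt{s/j}\,S_j$.
2. After step $j$, compute the *deficit*
$$\Gamma_j=\Phi(\mathbf x,r_1,\dots,r_j)-\Phi(\mathbf x)-\sum_{i\le j}\langle p_i,r_i\rangle.$$
3. If $j=s$ or $\Gamma_j>100\lambda$, start a new phase.

The factor $\sqrt{s/j}$ scales the noise of $j$ samples up to that of one batch, which the potential absorbs at price $\lambda$. It also scales the mean enough for the algorithm to follow it. The restart test looks only at the algorithm's own deficit, so harmless changes need not be detected. A restart keeps the whole history in $\mathbf x$, and this is how knowledge passes between tasks.

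We prove the following in Appendices A.2–A.4.

**Theorem 2** *For every loss class and every $(K,M)$-environment, the expected regret of Algorithm 1 is $\mathcal O(\mathfrak R(K,M,T))$.*

## 4. One algorithm for all settings

Combining one copy of Algorithm 1 for each $M$ with uniform weights would add $\sqrt{T\log\log T}$ to the regret. We avoid this by indexing the copies by the size of their guarantees.

**Algorithm 2.** For each integer $0\le j\le\log_2T$, let $M_j$ be the largest power of two in $[K,T]$ with $\mathfrak R(K,M_j,T)\le2^j\rho\sqrt T$, if there is one. Run Algorithm 1 with each such $M_j$. Mix the copies by Hedge, with initial weights $2^{-j-1}$ and learning rate $1/(\rho\sqrt T)$.

The next theorem is proved in Appendix A.5.

**Theorem 3** *Algorithm 2 is given only $\mathcal L$, $K$ and $T$. For every $M$ and every $(K,M)$-environment, its expected regret is $\mathcal O(\mathfrak R(K,M,T))$.*

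If $K$ is also unknown, one more layer of Hedge adds $\mathcal O(\sqrt{T\log\log T})$.

## 5. Classification

Suppose that each expert is a classifier $f_{g,h}:\mathcal X\to\{\pm1\}$, and that an example $(x,y)$ gives the loss $-yf_{g,h}(x)$. The regret is then twice the usual zero-one regret.

Consider a *shattering game* with $M$ rounds, grouped into $K$ tasks of $M/K$ rounds each. In each round a player names a finite list of instances, and an opponent labels them. Whatever the opponent does, some tuple $(g,h_1,\dots,h_K)$ must produce all the labels, using $f_{g,h_k}$ in task $k$. Let $D(K,M)$ be the largest total number of instances that the player can be sure to name.

Formally, for nonempty $V\subseteq G\times H^K$, set $\dim_{M+1}(V)=0$ and

$$\dim_b(V)=\sup_S\Big(|S|+\min_{y\in\{\pm1\}^S}\dim_{b+1}(V_y)\Big).$$

Here $S$ ranges over the finite, possibly empty, lists shattered by $V$ in the task of round $b$, and $V_y$ consists of the tuples that label $S$ by $y$. Then $D(K,M)=\dim_1(G\times H^K)$. In particular, $D(1,1)$ is the VC dimension of the set of all classifiers, and $D(1,M)$ increases to its Littlestone dimension.

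We prove the following in Appendices B.1 and B.2.

**Theorem 4** *For classification, $\mathfrak R(K,M,T)\le60\sqrt{T\min\{T,D(K,M)\}}$.*

Together with Theorems 3 and 7, this gives minimax regret

$$\Theta\Big(\sqrt{T\min\{T,D(K,M)\}}\Big).$$

So $K$ stochastic tasks cost as much as $K$ unrelated tasks of VC dimension $D(K,K)/K$. Sharing a representation helps exactly to the extent that this ratio is below $D(1,1)$. The following examples are verified in Appendix B.3.

**Corollary 5** *Consider $K$ stochastic tasks.*

1. *If $G$ is finite and each class $\{f_{g,h}:h\in H\}$ has VC dimension at most $d$, the minimax regret is $\mathcal O(\sqrt{T(\log|G|+Kd)})$.*
2. *Let $f_{g,h}(x)=\mathrm{sign}\langle h,gx\rangle$ with $g\in\mathbb R^{m\times d}$, $h\in\mathbb R^m$ and $d\ge2$. For $T\ge Kd$ and every $m\ge1$, the minimax regret is $\Theta(\sqrt{TKd})$.*
3. *For any positive integers $n_1,\dots,n_d$, there is a class with $D(K,K)=\sum_i\min\{K,n_i\}$ for all $K$.*

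The first item extends the known transfer bound to infinite predictor classes, where adversarial learning may be impossible.

The second says that, without a margin or a similar assumption, a shared linear representation gives no worst-case advantage over learning each task from scratch. Knowing the representation would give regret $\mathcal O(\sqrt{TKm})$.

The third shows that neither classical theory predicts the answer. Take one $n_i$ equal to $T$ and $K$ others equal to $1$, with $T\ge K^2$. The adversarial regret is linear, and the bounds based on VC dimension are of order at least $K\sqrt T$. The true regret is $\Theta(\sqrt{KT})$.

## 6. Lower Bounds

### 6.1. General losses

The following theorem, proved in Appendix C.1, shows that Theorem 3 is tight for every symmetric class.

**Theorem 6** *Let $\mathcal L$ be symmetric. There is a $(K,M)$-environment, with tasks of equal length and pieces of equal length, in which every learner has expected regret at least $\mathfrak R(K,M,T)/2$. This holds even if the learner is told all boundaries, and is told $\nu_t$ before step $t$.*

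### 6.2. Tasks with a common best representation

Wu, Hong and Lu (2021) assume in their stochastic setting that one representation is best in every task. The next theorem, proved in Appendix C.2, shows that when ties are allowed this assumption does not lower the order of the minimax regret for any class of classifiers. It extends the phenomenon in their Theorem 9 from one construction to all such classes.

**Theorem 7** *For classification, every learner has expected regret at least $\frac19\sqrt{T\min\{T,D(K,M)\}}$ in some $(K,M)$-environment whose distributions and boundaries are fixed in advance. In this environment, one representation with one predictor per task is Bayes optimal at every step. The bound also holds for pseudo-regret, and for learners told when each task and piece begins.*

## Appendix A. Proofs for Sections 3 and 4

We use the following *repetition* argument several times. A sum $W$ of $k$ uniform signs can be written as $\sigma|W|$, where $\sigma$ is a uniform sign independent of $|W|$ (toss a coin when $W=0$). Khintchine's inequality gives $\mathbb E|W|\ge\sqrt{k/2}$. For a convex payoff, Jensen's inequality allows us to replace each $|W|$ by its mean. So playing each function $k$ times is worth at least as much as playing it once, multiplied by $\mathbb E|W|$. Extra coins do not raise the value of the sign game, since they can be fixed.

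Let $\rho_H$ be the supremum of $|\ell(g,h)-\ell(g,h')|$ over $\ell,g,h,h'$. Play one function at all steps, and let the comparator choose between two experts, either once or in each block. This gives

$$\mathfrak R\ge\rho\sqrt{T/8}\qquad\text{and}\qquad\mathfrak R\ge\rho_H\sqrt{KT/8}.\tag{1}$$

### A.1. Proof of Lemma 1

For $0\le l\le\log_2(T/K)$, cut $[T]$ into $K2^l$ equal intervals, said to be of level $l$. Given a comparator $(g,h_1,\dots,h_T)$, let $h_t^l$ be its predictor at the first step of the level-$l$ interval containing $t$. At the last level, $h^l_t=h_t$. The sequence $h^0$ is constant on each block, so it contributes at most $\mathfrak R$ in expectation.

The sequences $h^l$ and $h^{l-1}$ can differ only on the right half of a level-$(l-1)$ interval inside which $h$ changes. They therefore differ on fewer than $K$ intervals of level $l$. For a family $\mathcal J$ of $K$ such intervals, put

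$$Y_{\mathcal J}=\sup_g\sum_{J\in\mathcal J}\sup_{h,h'}\sum_{t\in J}\sigma_t\big(\ell_t(g,h)-\ell_t(g,h')\big).$$

Each inner supremum is nonnegative, so telescoping gives

$$\mathbb E\,\mathrm{val}(\sigma_1\ell_1,\dots,\sigma_T\ell_T)\le\mathfrak R+\sum_{l\ge1}\mathbb E\max_{\mathcal J\text{ of level }l}Y_{\mathcal J}.\tag{2}$$

Fix $l$ and $\mathcal J$. Consider the smaller game on the $2^{-l}T$ steps of $\mathcal J$, with batches of length $\min\{s,2^{-l}T/K\}$. All lengths are powers of two, so each of these batches lies in one original batch. After conditioning on the signs outside $\mathcal J$, our strategy is a strategy in the smaller game. Let $v$ be the supremum of $\mathbb E Y_{\mathcal J}$ over all strategies in that game.

*The value.* Repeat each function $2^l$ times. The $K$ intervals become the $K$ blocks, and each small batch becomes a union of original batches. The repetition argument gives

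$$\mathbb E\sup_g\sum_{J\in\mathcal J}\sup_h\sum_{t\in J}\sigma_t\ell_t(g,h)\le\mathfrak R/\sqrt{2^{l-1}}.$$

The same holds with $-\sigma_t$ in place of $\sigma_t$. Hence $v\le2\sqrt2\cdot2^{-l/2}\,\mathfrak R$.

*Concentration.* Let $v_b$ be the optimal expected value of $Y_{\mathcal J}$ given the functions and signs of the first $b$ batches, so that $v_0=v$. Under any strategy, $\mathbb E[v_b\mid\text{earlier batches}]\le v_{b-1}$.

Flip one sign in batch $b$. For every fixed way of playing the later batches, the payoff changes by at most $2\rho_H$. Thus $v_b$ changes by at most $2\rho_H$. Applying the bounded differences inequality in each batch gives, for all $\eta>0$,

$$\mathbb E\,e^{\eta Y_{\mathcal J}}\le\exp\big(\eta v+\eta^2\rho_H^2\,2^{-l}T/2\big).$$

There are $\binom{K2^l}{K}\le e^{K(l+1)}$ families of level $l$. The standard bound on a maximum of sub-Gaussian variables, followed by (1), gives

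$$\mathbb E\max_{\mathcal J}Y_{\mathcal J}\le2\sqrt2\cdot2^{-l/2}\,\mathfrak R+\rho_H\sqrt{2\cdot2^{-l}TK(l+1)}\le2^{-l/2}\big(2\sqrt2+4\sqrt{l+1}\big)\mathfrak R.$$

These coefficients sum to less than $27$ over $l\ge1$. Substituting in (2) proves the lemma. ∎

### A.2. Properties of the potential

The function $\mathrm{val}$ has the following properties.

- It is jointly convex in its entries.
- Inserting a zero entry does not change it.
- Replacing a run of adjacent entries by their sum does not increase it. If the entries of the run are equal, it is unchanged.

For the last claim, use throughout the run the best of the predictors that the comparator used there. This adds no changes. The potential $\Phi$ inherits all three properties. We also have $\mathrm{val}(\mathbf z,\mathbf z')\le\mathrm{val}(\mathbf z)+\mathrm{val}(\mathbf z')$.

Write $\pm\mathcal L=\mathcal L\cup(-\mathcal L)$.

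**Lemma 8** *For every $\mathbf z$, we have $\mathrm{val}(\mathbf z)\le\Phi(\mathbf z)\le\mathrm{val}(\mathbf z)+\lambda M$. Moreover, for $n\le s$, $r_1,\dots,r_n\in\pm\mathcal L$ and $|\beta|\le64$,*

$$\mathbb E\,\Phi(\mathbf z,\beta\sigma_1r_1,\dots,\beta\sigma_nr_n)\le\Phi(\mathbf z)+\lambda.\tag{3}$$

**Proof** Stopping at once gives the lower bound.

For the upper bound, divide the batches of a continuation into consecutive groups of $M$, the last possibly incomplete. Pad each group to $M$ batches of length $s$, using further entries whose signs are ignored. By Jensen's inequality, padding does not lower the expected value. By Lemma 1, a group that has begun therefore has conditional expected value at most $64\cdot30\,\mathfrak R=\lambda M$.

Suppose that $N$ groups are begun. By subadditivity, the expected value of the whole sequence is at most $\mathrm{val}(\mathbf z)+\lambda M\,\mathbb EN$. The price paid is at least $\lambda M(N-1)$. This proves the upper bound.

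For $\beta=64$, inequality (3) follows by playing this batch first and then continuing almost optimally. Its left side is even and convex in $\beta$, which gives the other cases. ∎

For the rest of A.2 and for A.3, fix a phase with history $\mathbf x$. Let $(p_j,b_j)$ be the leader played at its step $j$. Define

$$\Psi(z_1,\dots,z_n)=\Phi(\mathbf x,z_1,\dots,z_n)-\Big\langle p_1,\sum_iz_i\Big\rangle-b_1.$$

This function also has the three properties above and satisfies (3). Merging all its entries shows that $\Psi\ge0$. The choice of $(p_1,b_1)$ gives $\Psi(0)\le\lambda$.

To a pair $(p,b)\in Q(\mathbf x)$ associate $u=p-p_1$ and $\psi=\Phi(\mathbf x)-b\ge0$. Write $u_j,\psi_j$ for the pair played at step $j$. For a single entry $z$,

$$\Psi(z)=\Psi(0)+\sup_{(u,\psi)}\big(\langle u,z\rangle-\psi\big),\qquad\text{so}\qquad\langle u,z\rangle\le\psi+\Psi(z).\tag{4}$$

The deficit can be written as

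$$\Gamma_n=\Psi(r_1,\dots,r_n)-\Psi(0)-\sum_{j\le n}\langle u_j,r_j\rangle.\tag{5}$$

Let $\mathcal C$ be the set of means of distributions on $\pm\mathcal L$. It is convex and symmetric.

**Lemma 9** *(a) Let $r_1,\dots,r_j$ be i.i.d. in $\pm\mathcal L$ with mean $\mu$, where $j\le s$. For $|\beta|\le16$,*

$$\mathbb E\,\Psi\Big(\beta\sqrt{s/j}\sum_{i\le j}(r_i-\mu)\Big)\le2\lambda\qquad\text{and}\qquad\mathbb E\,\Psi\big(2(r_1-\mu),\dots,2(r_j-\mu)\big)\le2\lambda.$$

*(b) For $v\in\mathcal C$, every real $\tau$, and every pair $(u,\psi)$,*

$$\Psi(\tau v)\le\lambda(6+\tau^2/s)\qquad\text{and}\qquad\langle u,v\rangle^2\le4\lambda(\psi+6\lambda)/s.$$

**Proof** First fix $r_1,\dots,r_j\in\pm\mathcal L$. Repeat each of them $\lfloor s/j\rfloor\ge s/(2j)$ times in (3), and merge all entries. The repetition argument gives, for every $z$ and $|\beta|\le32$,

$$\mathbb E\,\Psi\Big(z+\beta\sqrt{s/j}\sum_{i\le j}\sigma_ir_i\Big)\le\Psi(z)+\lambda.\tag{6}$$

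(a) By the usual symmetrization for convex functions, replacing each $r_i-\mu$ by $2\sigma_ir_i$ does not lower either expectation. Now apply (6) to the first and (3) to the second, and use $\Psi(0)\le\lambda$.

(b) Take $j=1$ in (6). By convexity, it extends from $\pm\mathcal L$ to $v\in\mathcal C$. Thus, for every $z$ and $|a|\le2\sqrt s$,

$$\Psi(z+av)+\Psi(z-av)-2\Psi(z)\le2\lambda.$$

Let $k=\max\{1,\lceil|\tau|/(2\sqrt s)\rceil\}$ and $a=\tau/k$. Sum this inequality over $z=iav$ for $|i|<k$, with weights $k-|i|$. We obtain

$$\Psi(\tau v)+\Psi(-\tau v)\le2\Psi(0)+2k^2\lambda.$$

Since $\Psi\ge0$ and $k^2\le2+\tau^2/(2s)$, the first claim follows.

By (4), we then have $|\langle u,v\rangle|\le(\psi+6\lambda)/\tau+\lambda\tau/s$ for all $\tau>0$. Minimizing over $\tau$ gives the second claim. ∎

### A.3. The deficit of one phase

**Lemma 10** *For every sequence of losses, each phase ends with deficit at most $200\lambda$.*

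**Proof** It suffices to show that one step raises the deficit by at most $100\lambda$. We bound the two changes in (5).

The sequence $(r_1,\dots,r_{j-1},sr_j)$ is a convex combination of sequences with at most one nonzero entry, which has the form $2sr_i$. By convexity, $\Psi\ge0$ and Lemma 9(b),

$$\Psi(r_1,\dots,r_j)-\Psi(r_1,\dots,r_{j-1})\le\frac1s\Psi(r_1,\dots,r_{j-1},sr_j)\le\frac{\lambda(6+4s)}s\le10\lambda.$$

The pair played at step $j$ is a leader at some $z\in8s\,\mathcal C$. Comparing it with $(p_1,b_1)$ gives $\langle u_j,z\rangle-\psi_j\ge-2\lambda$. By (4) and Lemma 9(b),

$$-s\langle u_j,r_j\rangle=\langle u_j,z-sr_j\rangle-\langle u_j,z\rangle\le\Psi(z-sr_j)+2\lambda\le\lambda(8+81s).$$

So $-\langle u_j,r_j\rangle\le89\lambda$, and the total increase is at most $99\lambda$. ∎

**Lemma 11** *If $r_1,\dots,r_s$ are i.i.d., then with probability at least $1/2$ we have $\Gamma_n\le100\lambda$ for all $n\le s$.*

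**Proof** Let the phase run for all $s$ steps, ignoring the test. Let $\mu=\mathbb Er_1$, and put

$$w_j=\frac1{8\sqrt{sj}},\qquad\zeta_j=\sqrt{s/j}\,(S_j-j\mu),\qquad N_j=\frac{\Psi(16\zeta_j)+\Psi(-16\zeta_j)}2.$$

Then $\sum_{j\le s}w_j\le1/4$ and $w_j\ge1/(8s)$. At step $j+1$ the algorithm plays a leader at $\mu/w_j+8\zeta_j$. So for every pair $(u,\psi)$,

$$\langle u-u_{j+1},\mu\rangle\le w_j\big(\psi-\psi_{j+1}+\lambda+\langle u,-8\zeta_j\rangle+\langle u_{j+1},8\zeta_j\rangle\big).$$

Apply (4) to $-16\zeta_j$ and to $16\zeta_j$. This yields

$$\langle u-u_{j+1},\mu\rangle\le w_j\big(\tfrac32\psi-\tfrac12\psi_{j+1}+\lambda+N_j\big).$$

For the first step, $u_1=0$, and (4) and Lemma 9(b) give

$$\langle u-u_1,\mu\rangle\le\tfrac18\big(\psi+\Psi(8\mu)\big)\le\tfrac18\psi+9\lambda.$$

Sum over the first $n$ steps. The coefficient of $\psi$ is at most $3/8+1/8=1/2$, so

$$n\langle u,\mu\rangle-\tfrac12\psi\le\sum_{j\le n}\langle u_j,\mu\rangle+10\lambda+\sum_{j<s}w_jN_j-\tfrac12\sum_{j<n}w_j\psi_{j+1}.\tag{7}$$

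Let $U_n=\Psi(2(r_1-\mu),\dots,2(r_n-\mu))$. Convexity and merging of equal entries give

$$\Psi(r_1,\dots,r_n)\le\tfrac12\Psi(2n\mu)+\tfrac12U_n.$$

By (4), $\frac12\Psi(2n\mu)-\Psi(0)$ is at most the supremum of the left side of (7). Substituting in (5), we get

$$\Gamma_n\le10\lambda+\sum_{j<s}w_jN_j+\tfrac12U_n+X_n,\tag{8}$$

where

$$X_n=\sum_{j<n}\Big(\langle u_{j+1},\mu-r_{j+1}\rangle-\tfrac12w_j\psi_{j+1}\Big).$$

We bound the three random terms in (8).

- By Lemma 9(a), $\sum_jw_jN_j$ has mean at most $\lambda/2$. It is nonnegative, so it exceeds $3\lambda$ with probability at most $1/6$.

- The process $U_n$ is a nonnegative submartingale, by Jensen's inequality and the zero-entry property. Lemma 9(a) gives $\mathbb EU_s\le2\lambda$. By Doob's inequality, $\max_nU_n/2$ exceeds $6\lambda$ with probability at most $1/6$.

- Given the past, Lemma 9(b) places $\langle u_{j+1},r_{j+1}\rangle$ in $[-a_j,a_j]$, where $a_j^2=4\lambda(\psi_{j+1}+6\lambda)/s$. For $\eta=1/(32\lambda)$,
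$$\frac{\eta a_j^2}2=\frac{\psi_{j+1}+6\lambda}{16s}\le\tfrac12w_j\psi_{j+1}+\frac\lambda s.$$
By Hoeffding's lemma, $\exp\big(\eta(X_n-(n-1)\lambda/s)\big)$ is a supermartingale starting at $1$. Hence $\max_nX_n$ exceeds $65\lambda$ with probability at most $e^{-2}<1/6$.

Outside these three events, (8) gives $\Gamma_n\le84\lambda$ for all $n\le s$. ∎

### A.4. Proof of Theorem 2

Call a phase a *false alarm* if $\nu_t$ is constant during it and its final deficit exceeds $100\lambda$. Condition on the past at the start of a phase, including the distribution $\nu$ of its first step. We may draw an i.i.d. sequence from $\nu$ and use its terms for as long as the environment keeps $\nu$. By Lemma 11, the phase is a false alarm with conditional probability at most $1/2$.

At most $M$ phases have length $s$, and at most $M$ contain the last step of a piece. Every other phase is a false alarm. The number $N\le T$ of phases thus satisfies $\mathbb EN\le2M+\mathbb EN/2$, which gives $\mathbb EN\le4M$.

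Let $\mathbf r$ be the sequence of all $T$ gains. The deficits telescope, so

$$\mathrm{Reg}\le\mathrm{val}(\mathbf r)-\sum_t\langle p_t,r_t\rangle\le\Phi(\mathbf r)-\sum_t\langle p_t,r_t\rangle=\Phi(\emptyset)+\sum_{\text{phases}}(\text{final deficit}).$$

By Lemmas 8 and 10, the expectation is at most $\lambda M+200\lambda\cdot4M=\mathcal O(\mathfrak R)$. ∎

### A.5. Proof of Theorem 3

At each step, the losses of the copies lie in an interval of length $\rho$. The regret of Hedge against copy $j$ is therefore at most

$$\rho\sqrt T\big((j+1)\ln2+1/8\big)\le2^j\rho\sqrt T.$$

Given $M$, take the least $j\ge0$ with $\mathfrak R(K,M,T)\le2^j\rho\sqrt T$. Since $\mathfrak R\le\rho T$, this $j$ is in the range used by the algorithm, and $M_j\ge M$. By minimality, or by (1) when $j=0$, we have $2^j\rho\sqrt T\le3\,\mathfrak R(K,M,T)$.

A $(K,M)$-environment is also a $(K,M_j)$-environment. By Theorem 2, copy $j$ has expected regret $\mathcal O(2^j\rho\sqrt T)$. Adding the regret of Hedge proves the theorem. ∎

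## Appendix B. Proofs for Section 5

### B.1. A weighted one-inclusion lemma

The one-inclusion graph of $Y\subseteq\{\pm1\}^n$ joins two elements of $Y$ when they differ in exactly one coordinate.

**Lemma 12** *Let $\delta:Y\to\{0,1,2,\dots\}$. Suppose that, for every $j\ge0$, the set $\{y:\delta(y)\le j\}$ shatters no set of more than $j$ coordinates. Then:*

*(a) there is an injection $\chi$ from $Y$ to the subsets of $[n]$ with $|\chi(y)|\le\delta(y)$;*

*(b) the one-inclusion graph has an orientation in which each $y$ has out-degree at most $\delta(y)$.*

**Proof** We prove by induction on $n$ both (a) and the bound $e(Y)\le\sum_Y\delta$ on the number of edges. The case $n=0$ is clear.

Let $Y'$ be the projection of $Y$ on the first $n-1$ coordinates, and let $\delta'$ be the minimum of $\delta$ over extensions. Let $Y''\subseteq Y'$ consist of the elements with two extensions, and let $\delta''$ be the larger of their two weights minus one. We have $\delta''\ge0$, because two distinct elements of weight zero would shatter a coordinate.

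The pair $(Y',\delta')$ satisfies the hypothesis. So does $(Y'',\delta'')$: if $\{\delta''\le j\}$ shatters $U$, then $\{\delta\le j+1\}$ shatters $U\cup\{n\}$.

For (a), give an extension of $y'$ of minimum weight the code $\chi'(y')$. Give the other extension, if there is one, the code $\chi''(y')\cup\{n\}$.

There are $|Y''|$ edges in direction $n$. Every other edge projects to an edge of $Y'$, and only edges of $Y''$ have two preimages. Hence

$$e(Y)\le e(Y')+e(Y'')+|Y''|\le\sum_{Y'}\delta'+\sum_{Y''}(\delta''+1)=\sum_Y\delta.$$

The hypothesis passes to subsets of $Y$, and therefore so does this bound. Give each vertex $y$ a total of $\delta(y)$ slots. By Hall's theorem, each edge can be matched to its own slot at one of its endpoints. Orient the edge away from that endpoint. ∎

### B.2. Proof of Theorem 4

Write $D=D(K,M)$. If $D=0$, all classifiers coincide and $\mathfrak R=0$. If $D\ge T$, use $\mathfrak R\le T$. So assume $1\le D<T$.

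Fix a strategy in the sign game. After absorbing labels into the signs, we may assume that $\ell_t(g,h)=f_{g,h}(x_t)$. Let $y^*\in\{\pm1\}^T$ be the outputs of an optimal tuple, chosen as a function of $\sigma$. We must bound $\mathbb E\langle\sigma,y^*\rangle$.

*Weights.* Take a nonempty set $V$ of tuples and a subset $U$ of batch $b$. Let $Y_U$ be the set of labelings of $(x_t)_{t\in U}$ produced by $V$, and put

$$\delta(y)=\dim_b(V)-\dim_{b+1}(V_y)\ge0.$$

If $\{\delta\le j\}$ shatters $U'\subseteq U$, then naming the instances of $U'$ shows that $\dim_b(V)\ge|U'|+\dim_b(V)-j$. Thus $|U'|\le j$, and Lemma 12 applies. Fix a code $\chi_U$ and an orientation that depend only on $V$, $b$, $U$ and the instances.

*A decoder.* For fixed sets $J\subseteq I\subseteq[T]$, define a vector $F^{I,J}\in\{\pm1\}^T$ batch by batch, starting from $V=G\times H^K$. In a batch $B$, let $U=I\cap B$ and do the following.

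1. Find $y\in Y_U$ with $\chi_U(y)=J\cap B$. If there is none, take a default element of $Y_U$.
2. Output $y_t$ for each $t\in U$.
3. For each $t\in B\setminus U$, consider the extensions of $y$ in $Y_{U\cup\{t\}}$. If there is one, output its label at $t$. If there are two, output the label at the head of the edge joining them.
4. Replace $V$ by $V_y$.

Each output depends only on the signs of earlier batches. Let $\mathcal F_I$ be the family of these random vectors, indexed by the sets $J\subseteq I$ with $|J|\le D$.

For given $\sigma$ and $I$, take $J$ to be the union of the successive codes of $y^*$ on the sets $I\cap B$. The weights telescope to at most $D$, so $|J|\le D$. The resulting vector $F$ agrees with $y^*$ on $I$.

*Accuracy.* Let $I$ contain each step independently with probability $q$, independently of $\sigma$. Condition on $\sigma$ and on the part of $I$ before batch $B$. An error at $t\in B\setminus I$ occurs exactly when the edge in direction $t$ points away from $y^*$ in $Y_{U\cup\{t\}}$. Moving $t$ into $I$ multiplies the probability of an outcome by $q/(1-q)$. So the expected number of errors in $B$ is

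$$\frac{1-q}q\,\mathbb E\big[\text{out-degree of }y^*|_U\text{ in }Y_U\big]\le\frac1q\,\mathbb E\,\delta(y^*|_U).$$

Summing over batches, $F$ has at most $D/q$ errors in expectation.

*Chaining.* Let $q_j=\min\{1,2^jD/T\}$ for $j=1,\dots,j^*$, where $j^*$ is the first index with $q_j=1$. Draw a set $I^j$ at rate $q_j$, and let $F_j$ be the vector just described. Put $F_0=0$ and $\mathcal F_{I^0}=\{0\}$.

Then $F_{j^*}=y^*$, and $\mathbb E\|F_j-y^*\|_2^2\le4T2^{-j}$ for every $j$. Therefore

$$\mathbb E\|F_j-F_{j-1}\|_2^2\le24T2^{-j}.$$

For $j\ge1$ we also have

$$\mathbb E\ln|\mathcal F_{I^j}|\le\ln\sum_{i\le D}\frac{(q_jT)^i}{i!}\le\ln\big(2^{jD}e^D\big)\le2jD.$$

If each coordinate $Z_t$ depends only on the signs before $t$, then $\mathbb E\exp(\eta\langle\sigma,Z\rangle-\eta^2\|Z\|_2^2/2)\le1$. For $N$ such vectors it follows that

$$\mathbb E\max_Z\big(\langle\sigma,Z\rangle-\eta\|Z\|_2^2/2\big)\le(\ln N)/\eta.$$

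Condition on the sampled sets, and apply this to all differences between members of $\mathcal F_{I^j}$ and $\mathcal F_{I^{j-1}}$. After averaging over the sets, we get

$$\mathbb E\langle\sigma,F_j-F_{j-1}\rangle\le\inf_{\eta>0}\Big(\frac{4jD}\eta+12\eta T2^{-j}\Big)\le14\sqrt{j2^{-j}DT}.$$

Since $\sum_{j\ge1}\sqrt{j2^{-j}}<4.2$, summing over $j$ gives $\mathbb E\langle\sigma,y^*\rangle\le60\sqrt{DT}$. ∎

### B.3. Proof of Corollary 5

By Theorems 3, 4 and 7, it suffices to estimate $D(K,K)$.

1. Suppose that the player can always name at least $n$ instances, and let the opponent label uniformly at random. By Sauer's lemma, a fixed $g$ can produce the labels of a list of length $m$ with probability at most
$$2^{-m}\sum_{i\le d}\binom mi\le2^d(3/4)^m.$$
Consider the quantity that equals $(4/3)^{\text{instances named}}\,2^{-d\cdot\text{rounds played}}$ while $g$ is consistent, and $0$ afterwards. It is a supermartingale. So $g$ survives with probability at most $2^{Kd}(3/4)^n$. Some $g$ always survives, which gives $n=\mathcal O(\log|G|+Kd)$.

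2. The classifiers are exactly the homogeneous halfspaces of $\mathbb R^d$, so each list has at most $d$ instances. Conversely, the player maintains a nonempty open set of normal vectors consistent with all labels so far. It picks $w\ne0$ in this set and names an orthonormal basis $x_1,\dots,x_{d-1}$ of $w^\perp$. For any labels $y$ and small $\epsilon>0$, the vector $w+\epsilon\sum_iy_ix_i$ stays in the set and produces $y$ with strict inequalities. Hence $K(d-1)\le D(K,K)\le Kd$.

3. Let $\mathcal X$ be a disjoint union of chains with $2^{n_i}-1$ points. A representation chooses a threshold on each chain, and $H$ is a singleton. Binary search on all chains in parallel names $\sum_i\min\{K,n_i\}$ instances. Conversely, a shattered list has at most one point from each chain. The opponent can always choose the label that leaves at most half of that chain's remaining thresholds. So chain $i$ contributes at most $\min\{K,n_i\}$ instances. ∎

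## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 6

The environment simulates a nearly optimal strategy in the sign game. Its tasks are the blocks and its pieces are the batches.

Suppose that the strategy selects $\ell^1,\dots,\ell^s$ for the current batch. At each of the next $s$ steps, the environment draws a uniform index $i\in[s]$ and a uniform sign $\varepsilon$, and presents the loss $-\varepsilon\ell^i$. These losses are i.i.d. with mean zero. Every learner therefore has expected loss zero, even if it knows their distribution.

After the batch, let $\sigma_i$ be the sign that accompanied the first draw of $i$. If $i$ was never drawn, use a fresh sign. Feed these signs to the strategy. They are independent and uniform, and they are independent of the drawn indices and of the past.

Condition on all the signs fed to the strategy during the whole game. Each index is drawn with probability $\theta=1-(1-1/s)^s\ge1-1/e$, and its later draws have mean zero. So the conditional mean of the total gain in the batch is $\theta\sum_i\sigma_i\ell^i$.

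By Jensen's inequality, the best comparator has expected gain at least $\theta$ times the value of the strategy. Since $\theta>1/2$, a strategy close enough to optimal gives expected regret at least $\mathfrak R/2$. ∎

### C.2. Proof of Theorem 7

Let $d=\min\{T,D(K,M)\}$, which we may assume is positive. Put $k=\lfloor T/d\rfloor$ and $\epsilon=1/(3\sqrt k)$. By truncation, the player in the shattering game has a strategy that always names exactly $d$ instances. Run it in advance against uniformly random labels.

Turn each round with $m\ge1$ instances into a piece of $mk$ steps, in the task of that round. At each step, draw one of these instances uniformly. Give it its assigned label with probability $(1+\epsilon)/2$, and the opposite label otherwise. Extend the last piece to reach $T$ steps.

This is a $(K,M)$-environment fixed in advance. Some tuple $(g,h_1,\dots,h_K)$ produces all the assigned labels, and it is Bayes optimal at every step. Relative to it, a prediction that differs from the assigned label costs $2\epsilon$ in expectation, and any other prediction costs nothing.

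Consider one of the first $dk$ steps. Condition on its instance $x$, on the labels assigned in earlier rounds, and on the other labels assigned in the current round. The label assigned to $x$ remains uniform, and only earlier occurrences of $x$ in this piece carry information about it. Their expected number is at most $k$. So the divergence between the two possible laws of the history is at most

$$k\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3k\epsilon^2=\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. The learner's prediction therefore differs from the assigned label with probability at least $1/4$.

Averaged over the assigned labels, the pseudo-regret is at least

$$dk\cdot\frac{2\epsilon}4=\frac{d\sqrt k}6\ge\frac{\sqrt{dT}}9,$$

where we used $k\ge T/(2d)$. Some fixed assignment attains this average. Expected regret is at least pseudo-regret, which completes the proof. ∎
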